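\documentclass[12pt]{article}
\usepackage[margin=24mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}

\begin{document}
\title{Asymptotic Normality for Almost Every Population:\\ An Analysis of $k$-Means Outcomes in Survey Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Survey researchers often cluster respondents and use the cluster label as the outcome of a regression. The classical central limit theorem for $k$-means requires a unique optimum, a continuous density and a nonsingular Hessian. This paper shows that all three conditions can be dropped at the cost of a null set of populations. Start from any bounded distribution of survey items, whether discrete, mixed or singular. For almost every reweighting of it, the cluster centers and the within-cluster moments of other variables are jointly asymptotically normal, and the bootstrap is consistent. This yields valid inference on the coefficients and average marginal effects of a logit model fitted to the labels. The same principle is proved for a wide class of survey-weighted extremum estimators, with nonsmooth, nonconvex losses and arbitrary compact parameter sets. A finite-sample confidence set for the clusters covers the remaining populations and any number of items.
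\end{abstract}

\section{Introduction}

Many outcomes in empirical work are constructed from the sample. Jasiak, MacKenzie and Tuvaandorj (2025) apply $k$-means to ten survey items, call one cluster of Canadian firms digitally efficient, and explain membership in it with a survey-weighted debiased logit Lasso. Their theory treats the outcomes as independent observations. However, all the labels depend on one estimated boundary, and each is a discontinuous function of it. The boundary itself minimizes a criterion that is neither smooth nor convex.

The usual response is to impose regularity conditions. For survey items these are unattractive: responses may be binary, censored, heaped at round numbers or continuous, often within one questionnaire. This study asks whether normal approximations and the bootstrap can be justified without such conditions.

They cannot be justified for every population, since the optimal clusters need not even be unique. We show that they can be justified for \emph{almost every} population. Take an arbitrary distribution and multiply it by a random density, as close to one as desired. This leaves its support, its atoms and its singularities in place. Nevertheless, with probability one, $k$-means and the averages computed from its labels become asymptotically linear, and the bootstrap works (Theorem~\ref{thm:kmeans}).

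The phenomenon is not special to clustering. Theorem~\ref{thm:general} establishes it for extremum estimators under a complexity condition on the class of losses, with no assumption on the shape of the population criterion. In particular, it holds for every suitably parametrized loss that is a difference of convex functions, over every compact parameter set.

The distribution theory of $k$-means goes back to Hartigan (1978) and Pollard (1982). Pollard assumes a unique optimum, a continuous density and a positive definite Hessian. Serinko and Babu (1992) obtain slower rates and nonnormal limits when the Hessian is singular. Levrard (2015) proves fast, dimension-free risk bounds under an assumed margin condition. Bonhomme and Manresa (2015) show that estimated groups can be treated as known when they are well separated and each unit is observed many times. Chen and Witten (2023) give selective tests for Gaussian data. The selective inference for survey-weighted models in Jasiak and Tuvaandorj (2026) accounts for the choice of regressors, with the outcome observed.

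For constrained and nonsmooth extremum estimators, Shapiro (1989), Geyer (1994) and Davis, Drusvyatskiy and Jiang (2024) derive limit laws from assumed local structure, such as a smooth active manifold. That structure is present for almost every linear perturbation of a semialgebraic objective (Drusvyatskiy, Ioffe and Lewis, 2016). An expectation under an arbitrary distribution need not be semialgebraic. Generic quadratic growth is a known consequence of Alexandrov's theorem (Bolte, Daniilidis and Lewis, 2011), and we use that argument. Growth gives a rate of convergence but does not give normality. Closest in spirit, Putter and van Zwet (1996) and Beran (1997) show that resampling fails only on small sets of distributions, taking the convergence of the estimator's law as given.

To our knowledge, the existence and normality of the limit have not previously been shown to be generic. Our proof never expands the population criterion to second order. It compares the sample solution with the exact solution for a nearby population.

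\bigskip
\noindent Section~\ref{sec:frame} describes the sampling framework. Section~\ref{sec:method} treats general extremum estimators, and Section~\ref{sec:results} treats $k$-means outcomes. Section~\ref{sec:conc} concludes. Appendix~\ref{app} contains the proofs.

\section{Sampling Framework and Variable Construction}\label{sec:frame}

\subsection{Survey Sample and Bootstrap}

Let $Q$ be the population distribution of a unit's record $\zeta$, and write $Qg=\int g\,dQ$. We use standard stratified sampling (Wooldridge, 2001). There are $J$ strata with known population shares $q_j>0$. From stratum $j$ we draw $n_j$ independent records, where $n_j/n\to r_j>0$, and give each the weight $w_i=q_jn/n_j$. The case $J=1$ is simple random sampling.

Let $Q_n=n^{-1}\sum_iw_i\delta_{\zeta_i}$. Let $Q_n^*$ be its counterpart after resampling $n_j$ records with replacement within each stratum. Put
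\[
\G_n=\sqrt n\,(Q_n-Q),\qquad \G_n^*=\sqrt n\,(Q_n^*-Q_n).
\]
We call an estimator $\hat\tau$ of $\tau$, with bootstrap version $\hat\tau^*$, \emph{linearizable} if there is a square-integrable influence function $\psi$ such that
\begin{equation}\label{eq:lin}
\sqrt n\,(\hat\tau-\tau)=\G_n\psi+o_p(1),\qquad
\sqrt n\,(\hat\tau^*-\hat\tau)=\G_n^*\psi+o_p(1).
\end{equation}
In that case
\[
\sqrt n\,(\hat\tau-\tau)\stackrel{d}{\longrightarrow}
\mathcal N\Big(0,\ \sum_{j=1}^J q_j^2r_j^{-1}\operatorname{Var}(\psi\mid\text{stratum }j)\Big),
\]
and the bootstrap estimates this law consistently. Percentile intervals have asymptotically exact coverage for each component with positive limiting variance.

\subsection{Almost Every Population}

Let $P$ be an arbitrary distribution of $\zeta$. Let $\varphi_1,\varphi_2,\dots$ be measurable functions with $\sum_j\|\varphi_j\|_\infty\le1/2$, and let $E$ be their linear span. For $t\in(-1,1)^{\mathbb N}$ define
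\begin{equation}\label{eq:pop}
f_t=1+\sum_jt_j\varphi_j,\qquad dQ_t=\frac{f_t\,dP}{Pf_t}.
\end{equation}
A statement holds \emph{for almost every population} if it holds for $Q=Q_t$ with probability one when the $t_j$ are independent and uniform.

Our theorems hold for every $P$ and every sufficiently rich sequence $(\varphi_j)$, however small its terms. Their exceptional sets do not depend on the sampling design. Such random series are a standard way to define null sets in infinite dimensions (Benyamini and Lindenstrauss, 2000, Chapter~6). Throughout, $\|\cdot\|$ is the $L^2(P)$ norm and $|\cdot|$ is the Euclidean norm.

\subsection{The $k$-Means Outcome}

The record contains a bounded vector of items $z$, scaled to lie in the unit ball of $\R^d$. Fix the number of clusters $K\ge2$, and suppose that the support of $z$ has at least $K$ points. For centers $c=(c_1,\dots,c_K)$ in the unit ball, put
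\[
\ell_c(z)=\min_k|z-c_k|^2 .
\]
Let $A_k(c)$ be the set of points nearest to $c_k$, with ties assigned to the smallest index. The population centers $c^\circ$ minimize $Q\ell_c$, and the estimated centers $\hat c$ minimize $Q_n\ell_c$.

Write $\rho(c,\bar c)$ for the minimum of $|c-\bar c|$ over relabelings. Estimated clusters are numbered so as to attain $\rho(\hat c,c^\circ)$. When $K=2$, the population outcome is $y=1\{z\in A_1(c^\circ)\}$, and the outcome available to the researcher is $\hat y_i=1\{z_i\in A_1(\hat c)\}$.

\section{Estimation Methodology: Survey-Weighted Extremum Estimators}\label{sec:method}

Let $\mathcal L$ be a class of loss functions of $\zeta$ that are distinct as elements of $L^2(P)$ and form a compact subset of it. The target $\ell^\circ$ minimizes $Q\ell$ over $\mathcal L$. The estimator $\hat\ell$ is any minimizer of $Q_n\ell$; we take it and its bootstrap version to exist.

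\paragraph*{Asymptotic Validity.} The general result needs no parametrization.

\begin{theorem}[Asymptotic Normality for Almost Every Population]\label{thm:general}
Let $E$ be dense in $L^2(P)$, let $M:\mathcal L\to\R^k$, and assume that for each $\ell\in\mathcal L$:
\begin{itemize}
\item the normalized differences $\mathcal D_\ell=\{(\bar\ell-\ell)/\|\bar\ell-\ell\|:\bar\ell\in\mathcal L,\ \bar\ell\ne\ell\}$ form a Donsker class under every distribution with a bounded $P$-density;
\item there is $L_\ell<\infty$ such that $|M(\bar\ell)-M(\ell)|\le L_\ell\|\bar\ell-\ell\|$ for all $\bar\ell\in\mathcal L$.
\end{itemize}
Then, for almost every population, $\ell^\circ$ is unique and $M(\hat\ell)$ is a linearizable estimator of $M(\ell^\circ)$.
\end{theorem}

The hypotheses are easy to check in parametric problems.

\begin{corollary}\label{cor:dc}
Let $E$ be dense in $L^2(P)$ and let $\Theta\subset\R^q$ be any compact set. Assume that:
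\begin{itemize}
\item $\ell_\theta=a_\theta-b_\theta$, where $a_\theta,b_\theta\in L^2(P)$ are convex in $\theta\in\R^q$ for every record;
\item for each $\theta\in\Theta$ there is $\gamma_\theta>0$ such that $\|\ell_{\bar\theta}-\ell_\theta\|\ge\gamma_\theta|\bar\theta-\theta|$ for all $\bar\theta\in\Theta$.
\end{itemize}
Then, for almost every population, $Q\ell_\theta$ has a unique minimizer over $\Theta$, and any minimizer of $Q_n\ell_\theta$ is a linearizable estimator of it.
\end{corollary}

The first condition allows check-function losses, $\ell_1$ penalties and minima of convex losses. The second only excludes redundant parametrizations and says nothing about the curvature of $Q\ell_\theta$. For the logit loss plus any fixed penalty, it holds when $P(xx')$ is nonsingular and $0<P(y=1\mid x)<1$. The set $\Theta$ may be nonconvex or fractal, and the minimizer may lie on its boundary or at a kink. The limiting variance can be singular, as happens when a constraint binds.

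The complexity condition in Theorem~\ref{thm:general} cannot simply be omitted. It fails for the maximum score estimator, whose cube-root behavior (Kim and Pollard, 1990) survives small smooth reweightings.

\paragraph*{Idea of the Proof.} The minimal value of $P(f_t\ell)$ is concave in $t$, which gives quadratic growth for almost every $t$. On the set of $t$ with a given growth constant, the solution is Lipschitz in $t$ and hence differentiable almost everywhere. Sampling noise acts approximately like a shift of $t$ of order $n^{-1/2}$. Near a density point of the set, the shifted value lies within $o(n^{-1/2})$ of another member. Quadratic growth at \emph{that} member forces the estimator to agree with its solution.

\section{Results for $k$-Means Outcomes}\label{sec:results}

Two further difficulties arise for $k$-means. The labels are discontinuous in the centers. Moreover, the second condition of Corollary~\ref{cor:dc} can fail, for example when a binary item is constant within a cluster. Neither difficulty requires an assumption.

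\subsection{Mass Near the Cluster Boundaries}

Let $\Gamma(z)$ be the difference between the second smallest and the smallest of the numbers $|z-c_k^\circ|^2$.

\begin{lemma}\label{lem:margin}
For every population and every optimal $c^\circ$, the distance $\sigma=\min_{k\ne j}|c_k^\circ-c_j^\circ|$ is positive, and
\[
Q(\Gamma\le\epsilon)\le 8(K-1)\,\epsilon/\sigma^2\qquad\text{for all }\epsilon>0 .
\]
\end{lemma}

That optimal boundaries carry no mass is classical (Graf and Luschgy, 2000,Section~4). The lemma makes this quantitative. It supplies the linear bound that a bounded density would give, for every distribution and in every dimension.

\subsection{Centers and Cluster Moments}

Write $A_k=A_k(c^\circ)$, and let $\xi(z)$ stack the $K$ vectors $(z-c_k^\circ)1_{A_k}(z)$.

\begin{theorem}[$k$-Means without Regularity Conditions]\label{thm:kmeans}
Assume that every continuous function of $z$ on the unit ball is a uniform limit of elements of $E$. Let $g$ be a bounded measurable vector-valued function of the record. Then, for almost every population:
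\begin{enumerate}
\item[(a)] $c^\circ$ is unique up to relabeling, and $Q(\ell_c-\ell_{c^\circ})\ge\kappa\rho(c,c^\circ)^2$ for some $\kappa>0$ and all $c$;
\item[(b)] $\hat c$ is linearizable, with influence function $D_0\xi$ for some matrix $D_0$;
\item[(c)] for each $k$, $Q_n(g1_{A_k(\hat c)})$ is a linearizable estimator of $Q(g1_{A_k})$, with influence function $g1_{A_k}+D_k\xi$ for some matrix $D_k$;
\item[(d)] one may take $D_1=\dots=D_K=0$ if $\liminf_{\epsilon\downarrow0}Q(\Gamma\le\epsilon)/\epsilon=0$.
\end{enumerate}
\end{theorem}

The $\varphi_j$ may be small multiples of the monomials in $z$. The reweighting then leaves the distribution of all other variables given $z$ unchanged. It also preserves the hypothesis that one regressor is independent of the items given the other regressors. The theorem therefore applies to almost every population \emph{within} that null hypothesis.

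\subsection{Average Marginal Effects}

Take $K=2$ and a bounded regressor vector $x$ of fixed dimension that includes a constant. Let $\Lambda$ be the logistic distribution function. For a dummy regressor $x_j$, the marginal effect is
\[
\mathrm{ME}(x,\theta)=\Lambda(x'\theta)|_{x_j=1}-\Lambda(x'\theta)|_{x_j=0}.
\]
Let $\hat\theta$ be the survey-weighted logit Lasso estimator computed from $(\hat y_i,x_i)$ with penalty level $\lambda$. The debiased estimators of Jasiak et al.\ (2025) are
\[
\tilde\theta=\hat\theta+\big[Q_n\{\Lambda'(x'\hat\theta)xx'\}\big]^{-1}Q_n\{x(\hat y-\Lambda(x'\hat\theta))\},
\]
\[
\widetilde{\mathrm{AME}}=Q_n\mathrm{ME}(\cdot,\hat\theta)+\{Q_n\nabla\mathrm{ME}(\cdot,\hat\theta)\}'(\tilde\theta-\hat\theta).
\]

\begin{corollary}\label{cor:ame}
Let $Q$ be a population for which Theorem~\ref{thm:kmeans} holds with $g=x$. Suppose that $Q(xx')$ is nonsingular and that the population logit likelihood of $y$ given $x$ has a maximizer $\theta_0$. Let $\lambda=o_p(n^{-1/4})$ in both the sample and the resample. Then $\tilde\theta$ and $\widetilde{\mathrm{AME}}$ are linearizable estimators of $\theta_0$ and $Q\mathrm{ME}(\cdot,\theta_0)$, with influence functions
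\[
\psi_\theta=H^{-1}\{x(y-\Lambda(x'\theta_0))+D_1\xi\},\qquad
\psi_{\mathrm{AME}}=\mathrm{ME}(\cdot,\theta_0)+\{Q\nabla\mathrm{ME}(\cdot,\theta_0)\}'\psi_\theta,
\]
where $H=Q\{\Lambda'(x'\theta_0)xx'\}$.
\end{corollary}

The logit model need not be correctly specified. The bootstrap must repeat the clustering in each resample, and it then requires no estimate of $D_1$.

A variance formula that treats the labels as observed omits the term $D_1\xi$, which can matter. For $z$ uniform on $[-1,1]$, the estimated share of the upper cluster has influence function $\operatorname{sign}(z)-z$. Its asymptotic variance under random sampling is $1/3$, against the binomial value $1/4$.

When the items have finite support, part~(d) shows that the omission is asymptotically harmless at a fixed nonexceptional population. This case is elementary, because the labels are eventually exact. It gives little comfort when the number of response patterns is large relative to the sample, which we consider next.

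\subsection{Exceptional Populations and Many Items}

Exceptional populations exist: two independent fair binary items have several optimal partitions. The next result holds for every population and any number $d$ of items. Binary items are scaled by $d^{-1/2}$.

Let $w_i\le\bar w$. Let $\tilde c$ be the $k$-means solution in an independent sample with the same design, such as the other half of each stratum. Define
\[
\mathcal C=\Big\{c:\ Q_n(\ell_c-\ell_{\tilde c})\le\bar w\,\rho(c,\tilde c)\sqrt{32\log(1/\alpha)/n}\Big\}.
\]

\begin{proposition}\label{prop:unif}
For every population and every optimal $c^\circ$, $\Pr(c^\circ\in\mathcal C)\ge1-\alpha$. Suppose in addition that the inequality in Theorem~\ref{thm:kmeans}(a) holds. Then the weighted share of sampled units that some $c\in\mathcal C$ labels differently from $c^\circ$ is $O_p(n^{-1/2})$. This bound is uniform over $d$ and over populations with given $K$, $\kappa$, $\sigma$ and $\bar w$.
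\end{proposition}

Take any interval that has level $1-\alpha'$ when the labels are observed, and form its union over the labelings in $\mathcal C$. The union has level $1-\alpha-\alpha'$. Under quadratic growth, cluster moments vary by only $O_p(n^{-1/2})$ across these labelings. The construction of $\mathcal C$ follows the sample-splitting approach of Takatsu and Kuchibhotla (2025). The bound on the labels comes from Lemma~\ref{lem:margin}.

\section{Conclusion}\label{sec:conc}

Uniqueness, smoothness and nonsingular curvature are customarily assumed in order to prove asymptotic normality. For $k$-means, and for a broad class of extremum estimators, the conclusion holds for almost every population without them, however rough the underlying distribution. For regressions on cluster labels, the practical recommendation is to resample within strata and repeat both steps.

\subsubsection*{Limitations}
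Theorems~\ref{thm:general} and~\ref{thm:kmeans} are pointwise in the population, as Pollard's theorem is, and convergence may be slow near an exceptional population. Proposition~\ref{prop:unif} is uniform but conservative. A substantive restriction, such as an exactly zero Lasso coefficient at the margin of selection, may place the population in the exceptional set. All results concern global minimizers. The items are bounded, and Corollary~\ref{cor:ame} keeps the number of regressors fixed. The targets are defined by the population clusters, which need not coincide with latent types.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Benyamini, Y. and Lindenstrauss, J. (2000), \emph{Geometric Nonlinear Functional Analysis}, AMS.

Beran, R. (1997), Diagnosing bootstrap success, \emph{Ann. Inst. Statist. Math.} 49.

Bogachev, V. (1998), \emph{Gaussian Measures}, AMS.

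Bolte, J., Daniilidis, A. and Lewis, A. (2011), Generic optimality conditions for semialgebraic convex programs, \emph{Math. Oper. Res.} 36.

Bonhomme, S. and Manresa, E. (2015), Grouped patterns of heterogeneity in panel data, \emph{Econometrica} 83.

Caravenna, L. and Daneri, S. (2010), The disintegration of the Lebesgue measure on the faces of a convex function, \emph{J. Funct. Anal.} 258.

Chen, Y. and Witten, D. (2023), Selective inference for $k$-means clustering, \emph{J. Mach. Learn. Res.} 24.

Davis, D., Drusvyatskiy, D. and Jiang, L. (2024), Asymptotic normality and optimality in nonsmooth stochastic approximation, \emph{Ann. Statist.} 52.

Drusvyatskiy, D., Ioffe, A. and Lewis, A. (2016), Generic minimizing behavior in semialgebraic optimization, \emph{SIAM J. Optim.} 26.

Evans, L. and Gariepy, R. (1992), \emph{Measure Theory and Fine Properties of Functions}, CRC Press.

Geyer, C. (1994), On the asymptotics of constrained M-estimation, \emph{Ann. Statist.} 22.

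Graf, S. and Luschgy, H. (2000), \emph{Foundations of Quantization for Probability Distributions}, Springer.

Hartigan, J. (1978), Asymptotic distributions for clustering criteria, \emph{Ann. Statist.} 6.

Jasiak, J., MacKenzie, P. and Tuvaandorj, P. (2025), Digital adoption and cyber security: An analysis of Canadian businesses, arXiv:2504.12413.

Jasiak, J. and Tuvaandorj, P. (2026), Selective inference for survey-weighted generalized linear models: Growing dimension and average marginal effects, arXiv:2304.07855.

Kim, J. and Pollard, D. (1990), Cube root asymptotics, \emph{Ann. Statist.} 18.

Larman, D. (1971), On a conjecture of Klee and Martin for convex bodies, \emph{Proc. London Math. Soc.} 23.

Levrard, C. (2015), Nonasymptotic bounds for vector quantization in Hilbert spaces, \emph{Ann. Statist.} 43.

Maurer, A. (2016), A vector-contraction inequality for Rademacher complexities, \emph{Algorithmic Learning Theory}.

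Pollard, D. (1982), A central limit theorem for $k$-means clustering, \emph{Ann. Probab.} 10.

Putter, H. and van Zwet, W. (1996), Resampling: Consistency of substitution estimators, \emph{Ann. Statist.} 24.

Serinko, R. and Babu, G. (1992), Weak limit theorems for univariate $k$-mean clustering under a nonregular condition, \emph{J. Multivariate Anal.} 41.

Shapiro, A. (1989), Asymptotic properties of statistical estimators in stochastic programming, \emph{Ann. Statist.} 17.

Takatsu, K. and Kuchibhotla, A. (2025), Bridging root-$n$ and non-standard asymptotics: Adaptive inference in M-estimation, arXiv:2501.07772.

van der Vaart, A. and Wellner, J. (1996), \emph{Weak Convergence and Empirical Processes}, Springer.

Wooldridge, J. (2001), Asymptotic properties of weighted M-estimators for standard stratified samples, \emph{Econometric Theory} 17.
\par}

\appendix
\section{Technical Appendix}\label{app}

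\subsection{Preliminary Results}

We use Rademacher's theorem and the Lebesgue density theorem, together with the following facts.
\begin{enumerate}
\item[(F1)] A finite concave function on $\R^m$ has a second-order Taylor expansion at almost every point (Alexandrov's theorem; see Evans and Gariepy, 1992).
\item[(F2)] Let $V$ be finite and concave on $\R^m$. For almost every $u$, $V$ is differentiable at $u$, and $u$ lies in the relative interior of the convex set on which $V$ equals its tangent plane at $u$ (Larman, 1971; Caravenna and Daneri, 2010).
\item[(F3)] The support of a tight centered Gaussian law is the closure of its Cameron--Martin space (Bogachev, 1998, Section~3.6).
\item[(F4)] Let $\tilde Q_n$ be either $Q_n$ or $Q_n^*$, and put $\tilde\G_n=\sqrt n(\tilde Q_n-Q)$. On a class that is Donsker in each stratum, $\tilde\G_n$ is asymptotically equicontinuous and converges weakly to a tight centered Gaussian process (van der Vaart and Wellner, 1996, Sections~2.1 and~3.6).
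\end{enumerate}
We prove each expansion for $\tilde Q_n$. Subtracting the two cases gives \eqref{eq:lin}. Outer probability is used where needed.

For $u\in\R^m$, put $s_u=\sum_{j\le m}u_j\varphi_j$, and let $t+u$ denote $t$ with $u$ added to its first $m$ coordinates. An \emph{$m$-slice} is obtained by fixing the other coordinates. By Fubini's theorem, a property that holds almost everywhere in each slice holds for almost every $t$, simultaneously for all $m$. The exceptional sets below are Borel or analytic, so this is legitimate.

\begin{lemma}\label{lem:resp}
Let $(\Theta,\rho)$ be a metric space, let $\Phi:\Theta\to\R^m$ be Lipschitz, and put $F_u=F_0+u'\Phi$. Let $M:\Theta\to\R^k$, let $\kappa,L>0$, and let $G\subset\R^m$ be measurable. Suppose that for each $u\in G$ there is $\theta(u)$ such that, for all $\theta$,
\begin{equation}\label{eq:good}
F_u(\theta)-F_u(\theta(u))\ge\kappa\rho(\theta,\theta(u))^2,\qquad
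|M(\theta)-M(\theta(u))|\le L\rho(\theta,\theta(u)).
\end{equation}
Then for almost every $u\in G$ there is a matrix $S$ with the following property, where $\theta^\circ=\theta(u)$.

Given $B\ge\eta>0$ and $B_1,r>0$, there is $\delta_0>0$ such that, whenever $0<\delta<\delta_0$, $|v|\le B_1$ and $Z:\Theta\to\R$ satisfies
\begin{align*}
|Z(\theta)|&\le B\rho(\theta,\theta^\circ)&&\text{for all }\theta,\\
|Z(\theta)-v'(\Phi(\theta)-\Phi(\theta^\circ))|&\le\eta\rho(\theta,\theta^\circ)&&\text{for }\rho(\theta,\theta^\circ)\le r,
\end{align*}
every minimizer $\hat\theta$ of $F_u+\delta Z$ satisfies
\[
|M(\hat\theta)-M(\theta^\circ)-\delta Sv|\le 2L\kappa^{-1}\sqrt{\eta B}\;\delta .
\]
\end{lemma}

\begin{proof}
Adding the growth inequalities at $u,u_1\in G$ gives
\[
2\kappa\rho(\theta(u),\theta(u_1))^2\le|u-u_1|\,|\Phi(\theta(u))-\Phi(\theta(u_1))|.
\]
Thus $\theta(\cdot)$ and $M(\theta(\cdot))$ are Lipschitz on $G$. Extend the latter to a Lipschitz map on $\R^m$. Almost every $u\in G$ is a density point of $G$ at which the extension has a derivative $S$. Fix such a $u$. The small-order terms below are uniform in $v$ and $Z$ as $\delta\to0$.

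By density there is $u_1\in G$ with $u_1=u+\delta v+o(\delta)$. Put $\theta_1=\theta(u_1)$. Then $\rho(\theta_1,\theta^\circ)=O(\delta)$ and
\begin{equation}\label{eq:M1}
M(\theta_1)-M(\theta^\circ)=\delta Sv+o(\delta).
\end{equation}
Growth at $u$ gives $\rho(\hat\theta,\theta^\circ)\le B\delta/\kappa$. For small $\delta$, both $\hat\theta$ and $\theta_1$ therefore lie within distance $r$ of $\theta^\circ$. On that ball the function
\[
R(\theta)=\delta Z(\theta)-(u_1-u)'(\Phi(\theta)-\Phi(\theta^\circ))
\]
satisfies $|R(\theta)|\le(\eta+o(1))\delta\rho(\theta,\theta^\circ)$. Since $\theta_1$ minimizes $F_{u_1}$,
\[
\kappa\rho(\theta_1,\theta^\circ)^2\le F_u(\theta_1)-F_u(\theta^\circ)\le R(\theta_1)-\delta Z(\theta_1),
\]
so $\rho(\theta_1,\theta^\circ)\le(2B+o(1))\delta/\kappa$.

The functions $F_u+\delta Z$ and $F_{u_1}+R$ differ by a constant. Growth at $u_1$ now gives
\[
\kappa\rho(\hat\theta,\theta_1)^2\le F_{u_1}(\hat\theta)-F_{u_1}(\theta_1)\le R(\theta_1)-R(\hat\theta)\le(3\eta B+o(1))\delta^2/\kappa .
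\]
Apply the second inequality of \eqref{eq:good} at $u_1$, add \eqref{eq:M1}, and use $\sqrt3<2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

Put $F_t(\ell)=P(f_t\ell)$, $V(t)=\min_{\mathcal L}F_t$ and $\Phi_m(\ell)=(P\varphi_j\ell)_{j\le m}$. The minimizers of $F_t$ are those of $Q_t\ell$.

\paragraph*{Step 1: Quadratic growth.}
In each slice, $V$ is concave and Lipschitz on all of $\R^m$. By (F1), for almost every $t$ and every $m$, there are $a\in\R^m$ and $C>0$ such that
\[
V(t+u)\ge V(t)+a'u-C|u|^2\qquad\text{for all }u\in\R^m.
\]
Let $\ell^\circ$ be a minimizer at $t$. Since $V(t+u)\le V(t)+u'\Phi_m(\ell^\circ)$, we have $a=\Phi_m(\ell^\circ)$. For any $\ell$, use $F_t(\ell)+u'\Phi_m(\ell)\ge V(t+u)$ with $u=-\Phi_m(\ell-\ell^\circ)/(2C)$. This gives
\[
F_t(\ell)-F_t(\ell^\circ)\ge|\Phi_m(\ell-\ell^\circ)|^2/(4C).
\]

The class $\mathcal D_{\ell^\circ}$ is $P$-Donsker and has bounded means, so its closure is a compact subset of the unit sphere of $L^2(P)$. Because $E$ is dense, the increasing open sets $\{\Phi_m\ne0\}$ cover this closure. For some $m$, therefore, $|\Phi_m|$ is bounded away from zero on it. Hence
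\[
F_t(\ell)-F_t(\ell^\circ)\ge\kappa\|\ell-\ell^\circ\|^2\quad\text{for some }\kappa>0\text{ and all }\ell,
\]
and $\ell^\circ$ is unique.

Thus almost every $t$ lies in one of the closed sets $G_N$, $N\in\mathbb N$, on which \eqref{eq:good} holds with $\kappa=1/N$ and $L=N$. Apply Lemma~\ref{lem:resp} to every slice of every $G_N$. For almost every $t$, its conclusion holds for all $m$, with matrices $S_m$ and with constants $\kappa,L$ that \emph{do not depend on $m$}. Fix such a $t$.

\paragraph*{Step 2: The influence function.}
For $v\in\R^m$, let $\ell_\delta$ minimize $P\{(f_t+\delta s_v)\ell\}$. Lemma~\ref{lem:resp}, with $Z(\ell)=P\{s_v(\ell-\ell^\circ)\}$ and $\eta$ arbitrarily small, gives
\[
S_mv=\lim_{\delta\downarrow0}\delta^{-1}\{M(\ell_\delta)-M(\ell^\circ)\}.
\]
The limit depends only on $s_v$. Its norm is at most $L\|s_v\|/\kappa$, because growth gives $\|\ell_\delta-\ell^\circ\|\le\delta\|s_v\|/\kappa$. So $s_v\mapsto S_mv$ is a bounded linear map on $E$. By the Riesz representation theorem, there is $\psi\in L^2(P)^k$ with $S_mv=P(s_v\psi)$ for all $m$ and $v$.

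\paragraph*{Step 3: Sampling noise as a reweighting.}
Let $\mathcal F$ consist of $\mathcal D_{\ell^\circ}$ and the components of $\psi$. By (F4), $\tilde\G_n$ converges in $\ell^\infty(\mathcal F)$ to a tight Gaussian process $\G$. The weights and $f_t$ are bounded, so $\operatorname{Var}(\G g)\le C\|g\|^2$ on the span of $\mathcal F$.

Every element of the Cameron--Martin space of $\G$ thus has the form $g\mapsto P(sg)$ with $s\in L^2(P)$. By (F3) and the density of $E$, almost every path of $\G$ lies in the closure of the increasing union of the sets
\[
\mathcal K_m=\{g\mapsto P(s_vg):v\in\R^m,\ |v|\le m\}.
\]

Given $\epsilon>0$, choose $B$ with $\Pr(\sup_{\mathcal F}|\G|\ge B)<\epsilon$. Given $\eta\in(0,B]$, choose $m$ with $\Pr(\operatorname{dist}(\G,\mathcal K_m)\ge\eta)<\epsilon$. With probability at least $1-2\epsilon-o(1)$, we then have $\sup_{\mathcal F}|\tilde\G_n|\le B$, and there is $v_n\in\R^m$ such that
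\[
|v_n|\le m,\qquad\sup_{g\in\mathcal F}|\tilde\G_ng-P(s_{v_n}g)|\le\eta .
\]

The estimator minimizes $F_t+\delta Z$, where $\delta=Pf_t/\sqrt n$ and $Z(\ell)=\tilde\G_n(\ell-\ell^\circ)$. On the event just described, Lemma~\ref{lem:resp} and Step~2 give, for large $n$,
\[
\big|\delta^{-1}\{M(\hat\ell)-M(\ell^\circ)\}-\tilde\G_n\psi\big|\le2L\kappa^{-1}\sqrt{\eta B}+\sqrt k\,\eta .
\]
Since $\eta$ and $\epsilon$ are arbitrary, \eqref{eq:lin} holds with influence function $(Pf_t)\psi$. \qed

\subsection{Proof of Corollary~\ref{cor:dc}}

The Lipschitz constant of a convex function on a ball is bounded by a multiple of its largest absolute value at finitely many fixed points. Hence $a_\theta$ and $b_\theta$ have a Lipschitz constant $\bar L\in L^2(P)$ on any given ball. In particular, $\mathcal L=\{\ell_\theta:\theta\in\Theta\}$ is compact. The map $M(\ell_\theta)=\theta$ satisfies the second condition of Theorem~\ref{thm:general}.

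Fix $\theta$. For $|h|=1$ and $0<r\le\operatorname{diam}\Theta$, the quotient $\Delta_{r,h}=(a_{\theta+rh}-a_\theta)/r$ is bounded by $\bar L$, is $\bar L$-Lipschitz in $h$, and is nondecreasing in $r$. For fixed $h$, divide the range of $r\mapsto P(\bar L\Delta_{r,h})$ into $O(\epsilon^{-2})$ intervals of length $\epsilon^2$. On each corresponding interval of $r$, the pointwise infimum and supremum of $\Delta_{r,h}$ form a bracket of squared $L^2(P)$ width at most $2\epsilon^2$. Adding an $\epsilon$-net for $h$ shows that the quotients have polynomial bracketing numbers. The same is true for $b$.

Each member of $\mathcal D_{\ell_\theta}$ is a difference of two such quotients, multiplied by a scalar in $[0,1/\gamma_\theta]$. So $\mathcal D_{\ell_\theta}$ has polynomial bracketing numbers under every distribution with a bounded $P$-density, and it is Donsker under each of them. \qed

\subsection{Proof of Lemma~\ref{lem:margin}}

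Write $c=c^\circ$. Every cell has positive mass. Otherwise its center could be moved to a support point that is not one of the other $K-1$ centers, which would lower the criterion. Thus $\sigma>0$. Each $c_k$ is the mean of $A_k$, since recentering would otherwise lower the criterion. That is, $Q\xi=0$.

The bound is trivial if $\epsilon>\sigma^2/4$, so suppose that $\epsilon\le\sigma^2/4$. Fix $j\ne k$ and put
\[
s=|c_k-c_j|,\qquad\Delta(z)=|z-c_j|^2-|z-c_k|^2,\qquad W=\{z\in A_k:\Delta(z)\le\epsilon\}.
\]
Move $c_j$ to $\bar c_j=c_j+r(c_k-c_j)$, where $r=2\epsilon/s^2\le1/2$, and assign $A_j\cup W$ to it. The cost on $A_j$ rises by $Q(A_j)r^2s^2$. On $W$,
\[
|z-\bar c_j|^2-|z-c_k|^2=(1-r)(\Delta(z)-rs^2)\le-\epsilon/2 .
\]
Optimality gives $Q(W)\le8\epsilon Q(A_j)/s^2$. Summing over $j\ne k$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:kmeans}}

Let $\Theta$ be the set of $K$-tuples in the unit ball, and put $F_t(c)=P(f_t\ell_c)$. Let $c$ be any global minimizer of $F_t$, with cells $A_k$, gap $\Gamma$ and residual vector $\xi_c$. Write $b_c(s)=P(s\xi_c)$, so that $b_c(f_t)=0$.

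If $c+h\in\Theta$, each squared distance $|z-c_k|^2$ changes by at most $4|h|$. A label can therefore change only where $\Gamma\le8|h|$. Since $P\le3Q_t$, Lemma~\ref{lem:margin} gives
\begin{equation}\label{eq:labels}
P(\text{the labels under }c\text{ and }c+h\text{ differ})\le P(\Gamma\le8|h|)\le192(K-1)|h|/\sigma^2 .
\end{equation}
For bounded $s$, we also have
\begin{equation}\label{eq:exp}
P\{s(\ell_{c+h}-\ell_c)\}=-2h'b_c(s)+\sum_kP(s1_{A_k})|h_k|^2-P(se_h),
\end{equation}
where $e_h$ is the saving from reassigning points to their new nearest centers. It satisfies $0\le e_h\le8|h|1\{\Gamma\le8|h|\}$. Hence $Pe_h\le C_0|h|^2$, with $C_0$ depending only on $K$ and $\sigma$.

Let $U$ range over the intersections of $\Theta$ with closed balls of rational center and radius. This family includes $\Theta$ itself. Put $V_U(t)=\min_UF_t$. Discarding a null set of $t$, we may assume the following in every slice and for all $U,\bar U$:
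\begin{itemize}
\item $V_U$ has property (F2) at $t$;
\item if $V_U(t)=V_{\bar U}(t)$, then $t$ is a density point of $\{V_U=V_{\bar U}\}$.
\end{itemize}

\paragraph*{Step 1: Local quadratic growth.}
We first find a reweighting that keeps $c$ stationary and adds curvature. Consider the linear map
\[
\mathcal A(s)=\big((P(s1_{A_k}))_{k\le K},\ b_c(s)\big)
\]
on bounded functions. It depends on $s$ only through the conditional mean of $s$ given $z$, and it is continuous in $L^1(P)$. Its range is finite-dimensional. The range contains $(\mathbf 1,0)$, which is attained at $s=\sum_kf_t1_{A_k}/P(f_t1_{A_k})$.

Since $P(\Gamma=0)=0$, the continuous functions of $z$ that vanish on some set $\{\Gamma\le\epsilon\}$ are dense among integrable functions of $z$. Their image under $\mathcal A$ is therefore the whole range, and so is the image of $E$. Choose one of these continuous functions, $s_0$, with $\mathcal A(s_0)=(\mathbf 1,0)$. Approximate it uniformly by an element of $E$, and correct the error with a fixed linear right inverse of $\mathcal A$ taking values in $E$. This gives $s=s_v\in E$ with
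\[
\mathcal A(s)=(\mathbf 1,0),\qquad\|s-s_0\|_\infty\le1/(2C_0).
\]
For small $h$ we have $s_0e_h=0$. By \eqref{eq:exp}, there is a neighborhood $U$ of $c$ on which
\begin{equation}\label{eq:curv}
P\{s(\ell_{c+h}-\ell_c)\}\ge|h|^2/2 .
\end{equation}

It follows that $c$ minimizes $F_{t+\epsilon v}$ over $U$ for every $\epsilon\ge0$. The affine function $u\mapsto F_{t+u}(c)$ is the tangent plane of $V_U$ at $t$. We have just shown that it coincides with $V_U$ along the ray $t+\epsilon v$. By (F2), it also coincides with $V_U$ at $t-\epsilon v$ for some $\epsilon>0$. So $c$ minimizes $F_{t-\epsilon v}$ over $U$, and \eqref{eq:curv} gives
\begin{equation}\label{eq:grow}
F_t(c+h)-F_t(c)\ge\epsilon|h|^2/2\qquad\text{for }c+h\in U.
\end{equation}

\paragraph*{Step 2: Uniqueness.}
Let $c$ and $\bar c$ be global minimizers, with neighborhoods $U$ and $\bar U$ as in \eqref{eq:grow}. Write $\bar A_j$ for the cells of $\bar c$, and fix $m$. Since $V_\Theta$ is differentiable at $t$, we have $F_{t+u}(c)=F_{t+u}(\bar c)$ for all $u\in\R^m$.

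For small $u$, \eqref{eq:exp} and \eqref{eq:grow} give
\[
F_{t+u}(c+h)-F_{t+u}(c)\ge\epsilon|h|^2/4-2h'b_c(s_u)\qquad\text{on }U.
\]
Consequently,
\[
V_U(t+u)\ge F_{t+u}(c)-4|b_c(s_u)|^2/\epsilon .
\]
For small $u$ we also have $0<f_{t+u}\le2$. Moving each $\bar c_j$ to the mean of $\bar A_j$ under the weight $f_{t+u}$ keeps the centers in $\bar U$ and gives
\[
V_{\bar U}(t+u)\le F_{t+u}(\bar c)-|b_{\bar c}(s_u)|^2/2 .
\]
Hence $|b_{\bar c}(s_u)|^2\le8|b_c(s_u)|^2/\epsilon$ on a set of $u$ that has density one at the origin. The set on which this inequality fails is an open cone, so it is empty.

As $m$ was arbitrary, the kernel of $b_c$ in $E$ is contained in that of $b_{\bar c}$. Thus $b_{\bar c}=Tb_c$ on $E$ for some matrix $T$. This identity extends to continuous functions of $z$, so $\xi_{\bar c}=T\xi_c$ almost surely. Since $Q_t(1_{A_k}\xi_c)=0$, we obtain
\[
Q_t\{(z-\bar c_j)1_{A_k\cap\bar A_j}\}=0\qquad\text{for all }j,k.
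\]
By symmetry, the same holds with $c_k$ in place of $\bar c_j$. Therefore $c_k=\bar c_j$ whenever $A_k\cap\bar A_j$ has positive mass. All cells have positive mass, so $c$ and $\bar c$ agree up to relabeling. Compactness and \eqref{eq:grow} now give (a).

\paragraph*{Step 3: Linear response of the labels.}
For each $U$ and $N\in\mathbb N$, let $G_{U,N}$ be the set of $t$ with the following properties. Some global minimizer $c(t)$ lies in the interior of $U$ relative to $\Theta$; its centers are at least $1/N$ apart; and $F_t$ grows quadratically from it on $U$ with constant $1/N$. By Step~1, these sets cover almost every $t$.

In an $m$-slice, the function $\varphi_0=1+\sum_{j>m}t_j\varphi_j$ is fixed. Define on $U$
\[
\Phi(c)=(P\varphi_j\ell_c)_{1\le j\le m},\qquad
M(c)=\Big(c,\ \big(P\{\varphi_jg1_{A_k(c)}\}\big)_{0\le j\le m,\ k\le K}\Big).
\]
The map $\Phi$ is Lipschitz. By \eqref{eq:labels}, condition \eqref{eq:good} holds on each slice of $G_{U,N}$, with the Euclidean metric. So the conclusion of Lemma~\ref{lem:resp} holds at almost every $t$, for all $m$. Fix such a $t$ and write $c^\circ=c(t)$. The function $c\mapsto Q_t(g1_{A_k(c)})$ is a fixed linear function of $M(c)$.

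\paragraph*{Step 4: Sampling noise.}
Let $\xi_c$ stack the vectors $(z-c_k)1_{A_k(c)}$, now for arbitrary $c$. The cells are intersections of at most $K-1$ half-spaces. Hence $\{\xi_c\}$ and $\{g1_{A_k(c)}\}$ are bounded classes of VC type and are Donsker under every distribution. By \eqref{eq:labels}, both are $L^2$-continuous at $c^\circ$. Along a segment, $\ell_c(z)$ is a minimum of finitely many polynomials, so
\[
\ell_{c^\circ+h}-\ell_{c^\circ}=-2\int_0^1h'\xi_{c^\circ+ah}\,da .
\]

Put $Z(c)=\tilde\G_n(\ell_c-\ell_{c^\circ})$ and $b_n=\tilde\G_n\xi$. By (F4), $\sup_h|Z(c^\circ+h)|/|h|=O_p(1)$. Moreover, for each $\eta>0$,
\begin{equation}\label{eq:equi}
\lim_{r\downarrow0}\limsup_n\Pr\Big(\sup_{0<|h|\le r}\frac{|Z(c^\circ+h)+2h'b_n|}{|h|}>\eta\Big)=0 .
\end{equation}

Any vector orthogonal to $b_{c^\circ}(E)$ is orthogonal to $\xi$ almost surely. So $b_n\in b_{c^\circ}(E)$ almost surely. Choose $m$ such that $\varphi_1,\dots,\varphi_m$ already generate this finite-dimensional range. There is then a fixed matrix $T_0$ such that $v_n=T_0b_n=O_p(1)$ satisfies $b_{c^\circ}(s_{v_n})=b_n$. By \eqref{eq:exp},
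\[
v_n'\{\Phi(c^\circ+h)-\Phi(c^\circ)\}=-2h'b_n+O(|v_n||h|^2).
\]
Together with \eqref{eq:equi}, this verifies the conditions on $Z$ in Lemma~\ref{lem:resp}, with arbitrarily small $\eta$ and with probability arbitrarily close to one.

Part (a) and the bound on $Z$ show that $\hat c$ is consistent. With probability tending to one, it therefore lies in $U$ and minimizes $F_t+\delta Z$ there, where $\delta=Pf_t/\sqrt n$. Lemma~\ref{lem:resp} yields
\[
\sqrt n\,\{M(\hat c)-M(c^\circ)\}=(Pf_t)\,ST_0\,\tilde\G_n\xi+o_p(1).
\]
This proves (b). By equicontinuity,
\[
\tilde Q_n(g1_{A_k(\hat c)})=Q(g1_{A_k(c)})\big|_{c=\hat c}+n^{-1/2}\tilde\G_n(g1_{A_k})+o_p(n^{-1/2}),
\]
which proves (c).

For (d), take $\epsilon_i\downarrow0$ with $Q(\Gamma\le\epsilon_i)=o(\epsilon_i)$. The map $c(\cdot)$ is Lipschitz on the slice of $G_{U,N}$. So, for some $a>0$, the cluster moments in $M(c(t+u))$ differ from their values at $t$ by $o(\epsilon_i)$ whenever $t+u\in G_{U,N}$ and $|u|\le a\epsilon_i$. Since $t$ is a density point, the corresponding rows of the derivative $S$ vanish. \qed

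\subsection{Proof of Corollary~\ref{cor:ame}}

The labels enter the weighted log-likelihood only through $\tilde Q_n(x\hat y)$. By Theorem~\ref{thm:kmeans}(c), the score at $\theta_0$ equals
\[
n^{-1/2}\tilde\G_n\{x(y-\Lambda(x'\theta_0))+D_1\xi\}+o_p(n^{-1/2}).
\]
The negative Hessian does not involve the labels. It is Lipschitz in $\theta$ and equals $H+O_p(n^{-1/2})$ at $\theta_0$, where $H$ is positive definite. Concavity then gives $\hat\theta-\theta_0=O_p(n^{-1/2}+\lambda)=o_p(n^{-1/4})$.

Expanding the score around $\hat\theta$ shows that $\tilde\theta-\theta_0$ equals $H^{-1}$ times the score at $\theta_0$, up to $o_p(n^{-1/2})$. A second Taylor expansion gives
\[
\widetilde{\mathrm{AME}}=\tilde Q_n\mathrm{ME}(\cdot,\theta_0)+\{Q\nabla\mathrm{ME}(\cdot,\theta_0)\}'(\tilde\theta-\theta_0)+o_p(n^{-1/2}),
\]
which completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:unif}}

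Condition on $\tilde c$. The statistic $Q_n(\ell_{c^\circ}-\ell_{\tilde c})$ has nonpositive mean. It is an average of independent terms bounded in absolute value by $4\bar w\rho(c^\circ,\tilde c)$. Hoeffding's inequality gives the coverage claim.

For the second claim, $\ell_c(z)-|z|^2$ is a minimum of $K$ affine functions of $z$. We use the contraction inequality of Maurer (2016). For $1$-Lipschitz maps $\phi_i:\R^K\to\R$ and independent random signs, it states that
\[
\operatorname{E}\sup_a\sum_i\varepsilon_i\phi_i(a_i)\le\sqrt2\,\operatorname{E}\sup_a\sum_{i,k}\varepsilon_{ik}a_{ik}.
\]
With symmetrization and the Cauchy--Schwarz inequality, this gives
\[
\operatorname{E}\sup_{\rho(c,c^\circ)\le r}|(Q_n-Q)(\ell_c-\ell_{c^\circ})|\le Cr/\sqrt n,
\]
where $C$ depends only on $K$ and $\bar w$. Apply Markov's inequality on the dyadic shells $r=2^i/\sqrt n$. It follows that, uniformly in $c$,
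\[
|(Q_n-Q)(\ell_c-\ell_{c^\circ})|\le\kappa\rho(c,c^\circ)^2/2+O_p(1/n).
\]

The same bound holds in the pilot sample, so $\rho(\tilde c,c^\circ)=O_p(n^{-1/2})$. By \eqref{eq:exp}, $Q(\ell_{\tilde c}-\ell_{c^\circ})\le\rho(\tilde c,c^\circ)^2$. Every $c\in\mathcal C$ therefore satisfies
\[
\kappa\rho(c,c^\circ)^2/2\le C_\alpha\,\rho(c,c^\circ)/\sqrt n+O_p(1/n),
\]
where $C_\alpha=\bar w\sqrt{32\log(1/\alpha)}$. Hence $\sup_{c\in\mathcal C}\rho(c,c^\circ)=O_p(n^{-1/2})$.

With arbitrarily high probability, all units whose labels can change thus lie in $\{\Gamma\le A/\sqrt n\}$ for a constant $A$. By Lemma~\ref{lem:margin}, the expected weighted share of this set is at most $8(K-1)A/(\sigma^2\sqrt n)$. Markov's inequality completes the proof. None of the constants depends on $d$. \qed

\end{document}
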